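\documentclass[aps,prl,onecolumn,nolongbibliography]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{Boolean SK models with prescribed replica symmetry breaking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the Ising Sherrington--Kirkpatrick (SK) model with a uniform field, replica symmetry is either intact or fully broken. We show that Boolean spins behave very differently once the field may depend on the site and the couplings have a negative mean. Every probability law on $(0,1)$ with $K+1$ atoms is the limiting law of the normalized overlap in some such model, at low temperature and small magnetization. The $K$-step formula for its pressure is exact, and no shorter one is. The interactions are pairwise and i.i.d.\ Gaussian, and no perturbation is added. The fields take at most $K+2$ values, and within our family of models at least $K+1$ values are needed to obtain almost any given $K$-step Parisi measure. We also construct models whose Parisi measure is supported on any prescribed finite succession of isolated points and continuous bands.
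\end{abstract}

\maketitle

Parisi's solution \cite{MPV} of the Sherrington--Kirkpatrick (SK) model \cite{SK} is reached through a sequence of approximations, the $K$-th of which allows the overlap to take $K+1$ values. This is known as $K$-step \textit{Replica Symmetry Breaking} ($K$RSB). Guerra \cite{Guerra} proved that each approximation bounds the pressure from above, and Talagrand \cite{Talagrand} proved that their infimum is exact. The infimum is attained at a unique probability measure \cite{AC}, the \textit{Parisi measure}, and the phase of a model is described by its support.

Much is now known about this support for Ising spins. Auffinger, Chen and Zeng \cite{ACZ} showed that it is infinite for the SK model at zero temperature. Lopatto \cite{Lop1,Lop2} showed that it is a point or an interval at every positive temperature and in every uniform field, so that this model has no $K$RSB phase with $1\le K<\infty$. Disconnected supports have been obtained from many-body interactions. Examples are the spherical 2RSB models of Auffinger and Zeng \cite{AZ}, Zhou's proof of the Gardner transition in the pure $p$-spin model \cite{Zhou}, and the mixed $p$-spin models with arbitrarily many steps of Aronow and Lopatto \cite{AL}.

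Less is known for spins with values $0,1$, although Parisi formulas are available \cite{Pan05,GJS}. Albanese and Alessandrelli \cite{AA} derived the replica symmetric and 1RSB pressures of the Boolean SK model. They found numerically that both have negative entropy at low temperature, and suggested that the solution needs either more steps or full breaking. At small fixed magnetization, Erba, Krzakala, P\'erez Ortiz and Zdeborov\'a \cite{EKPZ} predicted a 1RSB phase by the replica method. Here we ask how far the hierarchy begun in \cite{AA} may have to be continued when the network has two common features of a Boltzmann machine, namely individual biases and a uniform inhibition. The answer is that it can stop at any step, with any weights and any normalized overlaps. To our knowledge, these are the first proved $K$RSB phases with $K\ge2$ for two-valued spins with pairwise interactions.

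\par\medskip
We first introduce the model and its pressure. We then state the realization theorem, a lower bound on the number of field values, and the extension to continuous bands. All proofs are in the Supplementary Material below.

\par\medskip
We consider the Hamiltonian
\begin{equation}\label{eq:H}
\mathcal H_N(\bm s)=-\frac1{2\sqrt N}\sum_{i,j=1}^N\Big(J_{ij}-\frac{J_0}{\sqrt N}\Big)s_is_j-\sum_{i=1}^NH_is_i,\qquad \bm s\in\{0,1\}^N,
\end{equation}
with i.i.d.\ standard Gaussian $J_{ij}$. The sites are divided into finitely many \textit{classes}. Class $r$ has asymptotic proportion $\nu_r>0$ and field $H_i=H^{(r)}$. The model of \cite{AA} has one class and $J_0=0$. Unless stated otherwise we take
\[
J_0=\beta/4 ,
\]
where $\beta$ is the inverse temperature. With this choice the inhibition subtracts from $-\beta\mathcal H_N(\bm s)$ half of its variance.

Replicas are sampled independently from the Gibbs measure $e^{-\beta\mathcal H_N}/Z_N$. Their overlaps are $q_{ab}=N^{-1}\sum_is_i^{(a)}s_i^{(b)}$, so that $q_{11}$ is the magnetization. Laws of overlaps are always averaged over the couplings.

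It is convenient to measure overlaps by $t=\beta^2q/2$. Let $\mu$ be a compactly supported probability measure on $[0,\infty)$, put $m(t)=\mu([0,t])$, and solve
\begin{equation}\label{eq:PDE}
\Phi_t+\tfrac12\Phi_{xx}=\tfrac12m(t)\,\Phi_x(1-\Phi_x),\qquad \Phi(t,x)=\log(1+e^x)\ \text{ for }t\ge\max\supp\mu .
\end{equation}
Define
\begin{equation}\label{eq:F}
\F(\mu)=\sum_rw_r\Phi(0,h_r)+\frac14\int t^2\,d\mu,\qquad w_r=\frac{\beta^2\nu_r}2,\qquad h_r=\beta H^{(r)}-\frac12\int t\,d\mu .
\end{equation}
The Parisi formula of \cite{HBC,CM} gives the quenched statistical pressure as
\begin{equation}\label{eq:Parisi}
A=\lim_{N\to\infty}\frac1N\E\log Z_N=\frac2{\beta^2}\inf_\mu\F(\mu).
\end{equation}
The \textit{$K$RSB formula} is the same infimum over measures on $[0,\beta^2/2]$ with at most $K+1$ atoms. The Parisi measure is the unique minimizer of $\F$. The magnetization converges in probability to $\bar M=\sum_r\nu_r\Phi_x(0,h_r)$, evaluated at this minimizer. The \textit{normalized} Parisi measure is its image under $t\mapsto2t/(\beta^2\bar M)$, which corresponds to the variable $q/\bar M$.

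\begin{theorem}\label{th:1}
Let $K\ge0$ and let $\pi=\sum_{k=0}^K\pi_k\delta_{a_k}$ be a probability measure with $0<a_0<\dots<a_K<1$ and all $\pi_k>0$. There is a model \eqref{eq:H}, with $J_0=\beta/4$ and at most $K+2$ field values, such that:
\begin{enumerate}
\item[(i)] the normalized Parisi measure is $\pi$, so the $K$RSB formula is exact and every formula with fewer steps is strictly larger than $A$;
\item[(ii)] $q_{11}\to\bar M$ in probability, and the law of $q_{12}/\bar M$ converges to $\pi$ as $N\to\infty$.
\end{enumerate}
The Parisi measure keeps exactly $K+1$ atoms under small changes of $\beta,\nu_r,H^{(r)}$. Statement (ii) also holds for every $J_0>\beta/4$, after adding $(J_0-\beta/4)\bar M$ to all fields.
\end{theorem}

In particular, the limiting laws of $q_{12}/\bar M$ are weakly dense among all probability laws on $[0,1]$. For statement (i), the number of field values is optimal up to one.

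\begin{theorem}\label{th:2}
Consider the models with $J_0=\beta/4$ and at most $n$ field values. Their normalized Parisi measures with exactly $K+1$ atoms form a set of Hausdorff dimension at most $2n$ in the $(2K+1)$-dimensional space of locations and weights. Hence, for Lebesgue almost every $\pi$, Theorem~\ref{th:1}(i) requires at least $K+1$ field values.
\end{theorem}

The construction starts from $\mu$ and looks for a model that it solves. The optimality conditions for $\mu$ involve a single function $\Gamma$, defined in \eqref{eq:Gamma}, which is linear in the weights $w_r$. These weights are free, since $\beta^2=2\sum_rw_r$. When $\mu$ is spread over a long interval, a class with a very negative field contributes almost a step function to $\Gamma$. The field sets the position of the step and the weight sets its height. This sharp step is akin to the all-or-nothing transition in sparse estimation \cite{BMR} and to the frozen phase predicted in \cite{EKPZ}. Placing one step between each pair of consecutive atoms makes $\mu$ optimal.

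Boolean spins are essential to this argument. A sharp step needs a very large class whose spins are nearly all frozen. A spin frozen at $0$ adds nothing to the overlap, whereas a frozen Ising spin adds its full weight.

\par\medskip
Further classes can destabilize chosen atoms, which then open into bands of full replica symmetry breaking.

\begin{theorem}\label{th:3}
Let $K\ge0$ and $\mathcal B\subseteq\{0,\dots,K\}$. There is a model \eqref{eq:H}, with $J_0=\beta/4$ and finitely many field values, whose Parisi measure has a support with exactly $K+1$ connected components $I_0<\dots<I_K$, of the following form. For $k\notin\mathcal B$, $I_k$ is a point. For $k\in\mathcal B$, $I_k$ is an interval of positive length, in whose interior the measure has a continuous positive density. This description persists under small changes of $\beta,\nu_r,H^{(r)}$.
\end{theorem}

\section{Discussions}

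For Boolean networks with biases and inhibition, no fixed number of steps suffices, and every number of steps is the exact answer on an open set of parameters. Every finite arrangement of points and intervals occurs as the support of a Parisi measure. Pairwise interactions therefore do not by themselves force the connected support found in the Ising SK model.

Our examples have large $\beta$ and small $\bar M$, and they use both the inhibition and the site dependence of the field. They do not determine the phase of the model with $J_0=0$ and a uniform field. The bands of Theorem~\ref{th:3} are narrow, and for them we identify the Parisi measure but not the limiting overlap law. We do not know whether the support can have infinitely many components.

\section{Supplementary Material}

Throughout, $c$ and $L$ denote positive constants that may change from line to line. In the constructions they may depend on $\pi$, but not on the large parameter $T$, until $T$ is fixed. We write $f(x)=\log(1+e^x)$ and $\ell=f'$, and $\phi_t$ for the centered Gaussian density of variance $t$.

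\subsection{Known results}

Put $u=\Phi_x$, $v=u(1-u)$ and $C=\Phi_{xx}$. The function $\Phi-x/2$ is even in $x$. Up to a rescaling and an additive function of $t$, it solves the Ising Parisi equation. We may thus use the following facts from \cite{AC,AC2,JT16}.

We have $0<u<1$ and $C>0$. All $x$-derivatives of $\Phi$ of positive order are bounded and continuous, and they converge uniformly when measures on a fixed interval converge weakly. Along the diffusion
\[
dX_t=m(t)\big(u(t,X_t)-\tfrac12\big)dt+dW_t,
\]
with $M_t=u(t,X_t)$, It\^o's formula gives
\begin{equation}\label{eq:Ito}
dM=C\,dW,\qquad dC=-mC^2dt+C_x\,dW,\qquad dC_x=-3mCC_x\,dt+C_{xx}\,dW .
\end{equation}
Write $\E_r$ when $X_0=h_r$. For $S\ge\max\supp\mu$, the Auffinger--Chen representation reads
\begin{equation}\label{eq:control}
\Phi(0,h_r)=\max_{\eta}\E\Big[f\Big(\beta H^{(r)}-\frac S2+W_S+\int_0^Sm\eta\,dt\Big)-\frac12\int_0^Sm\eta^2dt\Big].
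\end{equation}
The maximum is over progressively measurable $\eta$ with values in $[0,1]$. It is attained at $\eta=M$, and the argument of $f$ is then $X_S$. The first variation of \eqref{eq:control} with respect to $m$ is
\begin{equation}\label{eq:var}
\tfrac12\int_0^S\delta m(t)\,\E_rM_t^2\,dt+o(\|\delta m\|_{L^1}).
\end{equation}
Neither formula uses the monotonicity of $m$. We use them to extend $\F$ to nonnegative step functions on $[0,S]$, reading its last term as $\frac12\int_0^St(1-m)\,dt$.

For a function $F(t,x)$, put $[F]_t=\sum_rw_r\E_rF(t,X_t)$. Define
\begin{equation}\label{eq:Gamma}
\Gamma_r(t)=w_r\E_rM_t^2,\qquad \Gamma=\sum_r\Gamma_r,\qquad G(t)=\int_0^t\big(s-\Gamma(s)\big)ds .
\end{equation}
By \eqref{eq:Ito},
\begin{equation}\label{eq:ders}
\Gamma'=[C^2],\qquad \Gamma''=[C_x^2]-2m[C^3],\qquad \Gamma'''=[C_{xx}^2]-12m[CC_x^2]+6m^2[C^4].
\end{equation}
The second identity holds at continuity points of $m$, and the third on intervals where $m$ is constant. Let $\Theta(t)$ be the last expression in \eqref{eq:ders} with $m$ replaced by $m^*(t)=[C_x^2]/(2[C^3])$. The functions $G,G',G''$ and $\Theta$ are jointly continuous in $t$, $\mu$ and the parameters of the model.

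We also use Guerra's bound \cite{Guerra}, in its form for vector spins \cite{Talagrand,Pan18,HBC}. Let $\sigma_i$ range over finite subsets of $\mathbb R^d$, with positive weights $\varpi_i$, and put $U(\sigma)=\frac\beta{2\sqrt N}\sum_{i,j}J_{ij}\,\sigma_i\cdot\sigma_j$. Let $(Z(s))_{s\le S}$ be a centered Gaussian process in $\mathbb R^d$ with independent increments and continuous covariance $Q(s)$, where $Q(0)=0$. Let $n:[0,S]\to[0,1]$ be a nondecreasing step function. Start from
\[
V_i=\log\sum_{\sigma_i}\varpi_i(\sigma_i)\,e^{\sigma_i\cdot Z(S)-\sigma_i\cdot Q(S)\sigma_i/2},
\]
and integrate out the increments of $Z$ backwards by $V\mapsto n^{-1}\log\E e^{nV}$, which means $\E V$ when $n=0$. Call the result $\bar V_i$. Then, with the Frobenius norm,
\begin{equation}\label{eq:Guerra}
\frac{\beta^2}{2N}\E\log\sum_\sigma e^{U-\frac12\Var U}\prod_i\varpi_i(\sigma_i)\le\frac{\beta^2}{2N}\sum_i\bar V_i+\frac14\int_0^S(1-n)\,d\|Q\|^2 .
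\end{equation}
The remainder in the interpolation is a negative square, whatever the weights $\varpi_i$ are. For $d=1$, $Q(s)=s$, $n=m$ and $\varpi_i(s_i)=e^{\beta H_is_i}$, the right side is $\F(\mu)+o(1)$.

Finally, \cite{HBC,CM} prove that the infimum of Guerra's bounds is the limiting pressure in the following setting. There are $N'$ bounded spins in $\mathbb R^D$ with a common single-site law, the covariance is $N'\xi(R)$ with $\xi$ a convex function of the overlap matrix $R$, and half the variance is subtracted from the exponent. For rational $\nu_r$, group our sites into $N'$ identical blocks of size $D$. Then $\xi(R)=\beta^2(\operatorname{tr}R)^2/(4D)$. Since $\nabla\xi$ is a multiple of the identity, the single-block term splits over sites, and we obtain \eqref{eq:Parisi}. Both sides of \eqref{eq:Parisi} are Lipschitz in the proportions, so it holds for all $\nu_r$.

If $\lambda$ is added to all the $\beta H^{(r)}$, then keeping $\mu$ fixed in \eqref{eq:Parisi} shows that the pressure is at most $A+\lambda\bar M+O(\lambda^2)$. Markov's inequality and the Gaussian concentration of $\log Z_N$ give $q_{11}\to\bar M$.

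\subsection{Optimality and persistence}

The next lemma is a quantitative form of the convexity argument of \cite{AC} and of the optimality criterion of \cite{WKC,JT17}. For a measure with $K+1$ atoms, all at positive locations, let $\theta\in\mathbb R^{2K+1}$ list the locations and the values of $m$ between them.

\begin{lemma}\label{lem:opt}
Let $\mu,\mu'$ be probability measures on $[0,S]$, with distribution functions $m,m'$. Let $G$ be computed from $\mu$, and put $\Lambda(t)=\int_t^S(m'-m)$. Then
\begin{equation}\label{eq:conv}
\F(\mu')-\F(\mu)\ge\frac12\int G\,d(\mu'-\mu)+\Big(\sum_rw_rc_r\Big)\int_0^S\Lambda^2dt,
\end{equation}
where $c_r>0$ depends only on $\mu,S,h_r$. The minimizer of $\F$ exists and is unique. It is characterized by $\supp\mu\subseteq\argmin G$, and it depends continuously on the parameters. If both measures have $K+1$ atoms in $(0,S)$ and $\theta'$ is close to $\theta$, then $\int\Lambda^2\ge c|\theta'-\theta|^2$.
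\end{lemma}

\begin{proof}
In \eqref{eq:control} for $\mu'$, use the control $M$ that is optimal for $\mu$. The argument of $f$ becomes $X_S+D$, where
\[
D=\int_0^S(m'-m)M\,dt=\Lambda(0)M_0+\int_0^S\Lambda\,dM,\qquad |D|\le S .
\]
We have $f(X_S+D)\ge f(X_S)+M_SD+\frac12e^{-S}f''(X_S)D^2$ and $\E_rM_SD=\int(m'-m)\E_rM_t^2\,dt$. After summing over $r$ and adding the last term of $\F$, the terms linear in $m'-m$ equal $-\frac12\int(m'-m)G'dt=\frac12\int G\,d(\mu'-\mu)$.

Put $b^2=\Lambda(0)^2+\int\Lambda^2$. Then $\E_rD^2\ge cb^2$, and $\E_rD^4\le Lb^4$ by the Burkholder inequality. Also $\E_rf''(X_S)^{-2}<\infty$. H\"older's inequality
\[
\E_rD^2\le\big(\E_rf''(X_S)D^2\big)^{1/2}\big(\E_rD^4\big)^{1/4}\big(\E_rf''(X_S)^{-2}\big)^{1/4}
\]
now gives $\E_rf''(X_S)D^2\ge cb^2$. This proves \eqref{eq:conv}. In particular, a measure with $\supp\mu\subseteq\argmin G$ is the unique minimizer.

Conversely, take $S>\sum_rw_r$ and let $\mu$ minimize $\F$ over the compact set of measures on $[0,S]$. Apply \eqref{eq:conv} with base measure $(1-\epsilon)\mu+\epsilon\delta_t$ and competitor $\mu$, and let $\epsilon\to0$. This gives $\int G\,d\mu\le G(t)$ for $t\le S$. Since $G$ increases beyond $\sum_rw_r$, the criterion holds. Continuity in the parameters follows from compactness and uniqueness.

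For the last claim, consider the intervals into which the atoms of $\mu$ divide $[0,S]$. On the middle third of each, $\Lambda$ is affine with slope $m-m'$. So these slopes, and the values of $\Lambda$ at the midpoints, are $O(\|\Lambda\|_2)$. The increment of $\Lambda$ between consecutive midpoints equals the displacement of the intervening atom times its mass, up to an error of the order of the slopes. Hence the displacements are $O(\|\Lambda\|_2)$ as well.
\end{proof}

The next proof excludes gaps through the sign of $\Gamma'''$ at a zero of $\Gamma''$. We take this device, and the formula for the density, from \cite{Lop1,Lop2}.

\begin{lemma}\label{lem:persist}
Suppose that $\supp\mu=\argmin G=\{t_0<\dots<t_K\}$, and that for each $k$ either $\Gamma'(t_k)<1$ or $\Theta(t_k)>0$. For all nearby parameters, the support of the Parisi measure is the union of disjoint compact intervals $I_k$, possibly degenerate, close to the $t_k$. Their endpoints depend continuously on the parameters. If $\Gamma'(t_k)<1$, then $I_k$ is a point. In the interior of a nondegenerate $I_k$ the measure has a continuous positive density.
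\end{lemma}

\begin{proof}
Note that $t_0>0$, since $G'(0)<0$. Choose small disjoint open intervals $U_k\ni t_k$. By continuity, for nearby parameters $\argmin G\subset\bigcup_kU_k$, each $U_k$ has positive mass, and either $G''>0$ or $\Theta>0$ throughout $U_k$. In the first case $U_k$ contains exactly one minimizer.

In the second case, suppose that $s<t$ are minimizers in $U_k$ and that $(s,t)$ has no mass. Then $G''\ge0$ at $s$ and at $t$, and $\int_s^tG''=0$. So $G''=1-\Gamma'$ attains its minimum over $[s,t]$ at an interior point. There $\Gamma''=0$, which means $m=m^*$, and therefore $\Theta=\Gamma'''\le0$. This is a contradiction.

Thus in each $U_k$ the support is an interval and coincides with $\argmin G$. The support is lower semicontinuous in the parameters and $\argmin G$ is upper semicontinuous, so the endpoints are continuous. Inside a nondegenerate $I_k$ we have $\Gamma''=0$, hence $m=m^*$. Differentiating $[C_x^2]=2m[C^3]$ by means of \eqref{eq:Ito} gives $dm/dt=\Theta/(2[C^3])>0$.
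\end{proof}

\subsection{The contribution of one class}

Fix $\pi$ as in Theorem~\ref{th:1}. For large $T$, put
\[
t_k=Ta_k,\qquad \mu=\sum_{k=0}^K\pi_k\delta_{t_k},\qquad m_k=\sum_{j<k}\pi_j .
\]
Thus $m=m_k$ on the \textit{plateau} $[t_{k-1},t_k)$, where $t_{-1}=0$ and $t_{K+1}=\infty$. We first collect bounds that are uniform in $T$.

Start the diffusion from $(t,x)$. By \eqref{eq:Ito}, $C(t,x)=\E[v(S,X_S)+\int_t^SmC^2]$ and $v(t,x)=\E[v(S,X_S)+\int_t^SC^2]$. Therefore
\begin{equation}\label{eq:Cv}
m(t)\,v\le C\le v .
\end{equation}
So $\log(u/(1-u))$ has slope at least $m(t)$, and it vanishes at $x=0$. Moreover $\Phi(t,-\infty)=0$ and $\Phi(t,x)-\Phi(t,-x)=x$. It follows that, for $0<\kappa\le m(t)$,
\begin{equation}\label{eq:tails}
v\le\ell'(\kappa x),\qquad u\le\min(1,e^{\kappa x}),\qquad \max(1,e^{\kappa x})\le e^{\kappa\Phi}\le1+e^{\kappa x}.
\end{equation}

For $t<t'$ in the closure of a plateau, the Cole--Hopf formula is
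\begin{equation}\label{eq:CH}
\Phi(t,x)=m^{-1}\log\E\exp m\Phi\big(t',x-\tfrac m2(t'-t)+W_{t'-t}\big).
\end{equation}
It implies
\begin{equation}\label{eq:ratio}
|\partial_x^jC|\le L_{j,K}\,C ,
\end{equation}
with a constant that depends only on $j$ and $K$. Indeed, this holds for $f$. In \eqref{eq:CH} we have $C(t,x)=\langle C\rangle+m\Var(u)$, where the right side is computed at time $t'$ under the tilted law. Each higher derivative is a sum of joint cumulants of $u,C,C_x,\dots$, multiplied by powers of $m$. A cumulant containing some $\partial_x^iC$ is at most $L\langle C\rangle$ in absolute value. A cumulant of $u$ alone is at most $L\Var(u)$ and carries a factor $m$. So \eqref{eq:ratio} follows by induction over the plateaus.

Let $X_0=h$ and $Y_t=h+W_t-\frac12\int_0^tm$. Since $d\Phi(t,Y_t)=u\,dW-\frac m2u^2dt$, the Girsanov density of $X$ with respect to $Y$ is $\exp\int m\,d\Phi(t,Y_t)$. For $t_{k-1}\le t\le t_k$ and $F\ge0$, this gives
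\begin{equation}\label{eq:Gir}
\E F(X_t)=\E\Big[F(Y_t)\exp\Big(m_k\Phi(t,Y_t)-\sum_{j<k}\pi_j\Phi(t_j,Y_{t_j})\Big)\Big]\le\E\big[F(Y_t)(1+e^{m_kY_t})\big].
\end{equation}

For $t_*\in(t_{k-1},t_k]$, we say that a class is \textit{tuned to} $t_*$ if its starting point is
\[
h=-m_kt_*+\frac12\int_0^{t_*}m .
\]
The \textit{profile} of a class is the increasing function $g(t)=\E M_t^2/M_0\in(0,1)$. We have $1-g=\E v/M_0$ and $C^2\le\min(u^2,v)$. Hence
\begin{equation}\label{eq:gprime}
0\le g'\le\min(g,1-g).
\end{equation}

\begin{lemma}\label{lem:step}
Let $\tau$ range over a compact subset of $(a_0,\infty)\setminus\{a_1,\dots,a_K\}$, and let $\epsilon>0$. For large $T$, the class tuned to $T\tau$ satisfies
\[
g(t)\le e^{-cT}\ \text{ for }t\le T(\tau-\epsilon),\qquad 1-g(t)\le e^{-cT}\ \text{ for }t\ge T(\tau+\epsilon).
\]
The class with $h=T$ satisfies $1-g(t)\le e^{-cT}$ for all $t$.
\end{lemma}

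\begin{proof}
Put $t_*=T\tau$, and let $\kappa>0$ be the value of $m$ on its plateau. For $t$ in that plateau, $Y_t$ is Gaussian with mean $-\kappa(t+t_*)/2$ and variance $t$. Since $X\ge Y$,
\[
M_0=\E M_{t_*}\ge\tfrac12\mathbb P(Y_{t_*}\ge0)\ge cT^{-1/2}e^{-\kappa^2t_*/2}.
\]
With $p=(t+t_*)/(2t)$ we have
\begin{equation}\label{eq:Chernoff}
\E e^{p\kappa Y_t}=\exp\Big(-\frac{\kappa^2t_*}2-\frac{\kappa^2(t-t_*)^2}{8t}\Big).
\end{equation}
If $t_*/3\le t\le t_*$, then $1\le p\le2$, and \eqref{eq:tails} gives $u^2(1+e^{\kappa x})\le2e^{p\kappa x}$. If $t\ge t_*$, then $0<p\le1$, and $v(1+e^{\kappa x})\le\ell(\kappa x)\le e^{p\kappa x}$. We may assume that $\epsilon$ is small. Then \eqref{eq:Gir} and \eqref{eq:Chernoff} give the two bounds at $t=T(\tau\mp\epsilon)$, and the monotonicity of $g$ extends them.

For $h=T$, symmetry and \eqref{eq:tails} give
\[
1-g\le1-M_0=\E u(t_0,-T+W_{t_0})\le\mathbb P(W_{t_0}>T/2)+e^{-m_1T/2}.\qedhere
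\]
\end{proof}

\subsection{Proof of Theorem~\ref{th:1}: the Parisi measure}

We use classes $r=0,\dots,K+1$. Class $0$ has $h_0=T$. For $1\le r\le K$, class $r$ is tuned to $T\tau_r$, with $\tau_r$ in the closed middle third of $[a_{r-1},a_r]$. Class $K+1$ is tuned to $2T$. Given heights $d_r>0$, set
\begin{equation}\label{eq:model}
w_r=\frac{Td_r}{u(0,h_r)},\qquad \beta^2=2\sum_rw_r,\qquad \nu_r=\frac{2w_r}{\beta^2},\qquad \beta H^{(r)}=h_r+\frac12\int t\,d\mu .
\end{equation}
For this model and the trial measure $\mu$ we have $\Gamma=T\sum_rd_rg_r$. We require $\sum_rd_r=1$ and
\begin{equation}\label{eq:stat}
\frac{\Gamma(t_k)}T=a_k\quad(0\le k\le K),\qquad\qquad \frac1{T^2}\int_{t_{k-1}}^{t_k}\big(\Gamma(t)-t\big)dt=0\quad(1\le k\le K).
\end{equation}
These equations say that $G'(t_k)=0$ and that all the $G(t_k)$ are equal.

By Lemma~\ref{lem:step}, $g_r(t_k)\to\bm 1\{r\le k\}$ as $T\to\infty$, uniformly in the $\tau_r$. The normalization and the first group of equations therefore determine the $d_r$ as continuous functions of $(\tau_1,\dots,\tau_K)$. They satisfy $d_r\to a_r-a_{r-1}>0$, where $a_{-1}=0$ and $a_{K+1}=1$. The left sides of the second group then converge uniformly to
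\[
(a_k-a_{k-1})\Big(\frac{a_{k-1}+a_k}2-\tau_k\Big).
\]
By the Poincar\'e--Miranda theorem there is an exact solution for all large $T$, and its $\tau_k$ tend to the midpoints.

For this solution, $\Gamma(Ta)/T$ tends to the atom of $\pi$ nearest to $a$, for almost every $a\in[0,1]$. Hence, uniformly on $[0,1]$,
\[
T^{-2}\big(G(Ta)-G(t_0)\big)\longrightarrow\tfrac12\min_k(a-a_k)^2 .
\]
For a small fixed $\epsilon$, \eqref{eq:gprime} gives $\Gamma'\le LTe^{-cT}$ within distance $\epsilon T$ of each atom. So $G$ is strictly convex there. For $t\ge T$ we have $G'>0$, because $\Gamma<T$. It follows that, for large $T$,
\[
\argmin G=\{t_0,\dots,t_K\},\qquad \Gamma'(t_k)<1\ \text{ for all }k .
\]

By Lemma~\ref{lem:opt}, $\mu$ is the Parisi measure. Since $\beta^2\bar M/2=\sum_rw_ru(0,h_r)=T$, its normalization is $\pi$. Measures on $[0,\beta^2/2]$ with at most $K$ atoms form a compact set that does not contain $\mu$, so they give a strictly larger infimum. This proves (i). The persistence statement follows from Lemma~\ref{lem:persist}.

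We now fix $T$, large enough that the matrix $(\Gamma_r(t_k))_{0\le r,k\le K}$ is also invertible.

\subsection{Proof of Theorem~\ref{th:1}: the overlap law}

For two replicas, put $y_r=\frac{\beta^2}{2N}\sum_{i\in\text{class }r}s_i^{(1)}s_i^{(2)}$. Thus $\sum_ry_r=\beta^2q_{12}/2$.

\textit{The locations.} We use Talagrand's two-replica bound \cite{Talagrand,WKC} to show that the vector $(y_r)_r$ concentrates on the $K+1$ points $(\Gamma_r(t_k))_r$.

Fix any other possible value $(\bar y_r)_r$, put $t=\sum_r\bar y_r$, and take $S>\max(t,t_K)$. Apply \eqref{eq:Guerra} with $d=2$ and, for $i$ in class $r$,
\[
\varpi_i(s^{(1)},s^{(2)})=e^{\beta H_i(s^{(1)}+s^{(2)})+(t+\lambda_r)s^{(1)}s^{(2)}},\qquad
Q(s)=\begin{pmatrix}s&s\wedge t\\ s\wedge t&s\end{pmatrix}.
\]
Take $n=\tilde m/2$ on $[0,t)$ and $n=m$ on $[t,S]$, where $\tilde m=m+\epsilon\bm 1_{[t_0,t)}$. This function is nondecreasing for $0\le\epsilon\le m(t)$. The last term of \eqref{eq:Guerra} equals $t^2/2+\int_0^Ss(1-\tilde m)\,ds$.

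The product of the two Boltzmann weights equals the summand in \eqref{eq:Guerra} multiplied by
\[
\exp\frac{2N}{\beta^2}\Big[\frac12\Big(\sum_ry_r\Big)^2-\sum_r(t+\lambda_r)y_r\Big].
\]
Restrict the two-replica partition function to $|y-\bar y|\le\delta$. Then $\beta^2/(2N)$ times its expected logarithm is at most
\[
B(\lambda,\epsilon)=\sum_r\big(w_r\bar V_r-\lambda_r\bar y_r\big)+\int_0^Ss(1-\tilde m)\,ds ,
\]
up to an error $O(\delta)+o(1)$.

At $\lambda=0$ the recursion splits into two independent copies on $[t,S]$ and two identical copies on $[0,t]$. Hence $B(0,\epsilon)=2\F(\tilde m)$. The $\lambda_r$-derivative of the terminal value is the product of the two magnetizations. Under the tilted law of the recursion at $\epsilon=0$, these are the endpoints of two copies of $M$ that agree up to time $t$ and are conditionally independent afterwards. Together with \eqref{eq:var}, this gives
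\[
\partial_{\lambda_r}B(0,0)=\Gamma_r(t)-\bar y_r,\qquad\qquad \partial_\epsilon B(0,0)=G(t_0)-G(t)\quad\text{if }t>t_0 .
\]

If some $\bar y_r\ne\Gamma_r(t)$, a small $\lambda$ makes $B<2\F(\mu)$. Otherwise $\Gamma(t)=t$, and $t$ is not an atom of $\mu$. On $[0,t_0]$ the function $\Gamma$ is convex and $\Gamma'(t_0)<1$, so it has no fixed point below $t_0$. Thus $t>t_0$ and $G(t)>G(t_0)$, and a small $\epsilon>0$ makes $B<2\F(\mu)$.

In both cases, \eqref{eq:Parisi} and Gaussian concentration show that a neighborhood of $\bar y$ has vanishing probability. Compactness proves the claim.

\textit{The weights.} Along a subsequence, let the $K+1$ points have limiting probabilities $\pi'_k$. We identify them by differentiating the pressure, as in \cite{Pan08}. The parameter that we vary is the length of the spins in one class.

In $U$ and $\Var U$, replace $s_i$ by $\sqrt{1+\epsilon}\,s_i$ for all $i$ in class $r$. Let $F_N(\epsilon)$ be the resulting left side of \eqref{eq:Guerra}, with $d=1$. Gaussian integration by parts gives, with $\langle\cdot\rangle$ the Gibbs average,
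\[
F_N'(0)=-\frac12\E\Big\langle y_r\sum_{r'}y_{r'}\Big\rangle\longrightarrow-\frac12\sum_k\pi'_k\,t_k\Gamma_r(t_k).
\]
Near $\epsilon=0$ we have $F_N''\ge-L$, because the second derivative of the exponent is bounded by $LN(1+\|J\|_{\rm op}/\sqrt N)$.

The bound \eqref{eq:Guerra} for $F_N(\epsilon)$ is $\F(\mu)+o(1)$, except that the $t_k$ are multiplied by $1+\epsilon$ in the term of class $r$. By \eqref{eq:var},
\[
\limsup_NF_N(\epsilon)\le\F(\mu)-\frac\epsilon2\sum_k\pi_k\,t_k\Gamma_r(t_k)+o(\epsilon)
\]
for both signs of $\epsilon$. On the other hand, $F_N(\epsilon)\ge F_N(0)+\epsilon F_N'(0)-L\epsilon^2$ and $F_N(0)\to\F(\mu)$. Therefore
\[
\sum_k(\pi'_k-\pi_k)\,t_k\Gamma_r(t_k)=0\qquad\text{for every }r .
\]
The matrix is invertible and all $t_k>0$, so $\pi'=\pi$. This proves (ii).

Finally, let $J_0>\beta/4$ and shift the fields as stated. Up to a constant, the Boltzmann weight is multiplied by $\exp[-\frac{\beta N}2(J_0-\frac\beta4)(q_{11}-\bar M)^2]$. This factor does not change the limiting pressure, since $q_{11}\to\bar M$, and it keeps $q_{11}$ concentrated at $\bar M$. It is deterministic and at most one, so all the upper bounds above and the formula for $F_N'(0)$ remain valid. The same proof gives (ii).\qed

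\subsection{Proof of Theorem~\ref{th:2}}

Parametrize the models by $z=(w_r,\beta H^{(r)})_{r\le n}\in(0,\infty)^n\times\mathbb R^n$. Let $E$ be the set of $z$ whose Parisi measure has exactly $K+1$ atoms. Their locations are positive, since $G'(0)<0$. By Lemma~\ref{lem:opt}, the vector $\theta(z)$ is continuous on $E$. By \eqref{eq:CH}, $\F_z(\theta)$ is smooth in $(z,\theta)$.

Fix $z\in E$. For $z'\in E$ close to $z$, write $\theta=\theta(z)$ and $\theta'=\theta(z')$. Lemma~\ref{lem:opt} and the optimality of $\theta'$ for $z'$ give
\[
c|\theta'-\theta|^2\le\F_z(\theta')-\F_z(\theta)\le(\F_z-\F_{z'})(\theta')-(\F_z-\F_{z'})(\theta)\le L|z'-z|\,|\theta'-\theta| .
\]
Thus $\theta(\cdot)$ is pointwise Lipschitz on $E$. So is the normalized measure, since $\beta^2\bar M$ is positive and smooth in $(z,\theta)$. Hence $E$ is a countable union of sets on which this map is Lipschitz. Its image has Hausdorff dimension at most $2n$, and it is a null set when $n\le K$.\qed

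\subsection{A class that destabilizes an atom}

\begin{lemma}\label{lem:cusp}
There is an absolute constant $\alpha_0\in(0,1/4)$ with the following property. Let $0\le k\le K$ and suppose that $m_k/m_{k+1}\le\alpha_0$. Give the class tuned to $t_k$ the weight for which its contribution $\psi$ to $\Gamma$ satisfies $\psi'(t_k)=1$. Then there are $c,\epsilon>0$ such that, for large $T$:
\begin{enumerate}
\item[(a)] $\psi\le L\sqrt T$ everywhere, and $\psi'\le e^{-cT}$ within distance $\epsilon T$ of the other atoms;
\item[(b)] $\psi''\ge c$ on $[t_k-\epsilon,t_k)$, $\psi''\le-c$ on $(t_k,t_k+\epsilon]$, and $\psi'\le1-c$ for $\epsilon\le|t-t_k|\le\epsilon T$;
\item[(c)] for this class alone, the moments in \eqref{eq:ders} at time $t_k$ converge as $T\to\infty$, and the limits of $[C^3]$ and $\Theta$ are positive.
\end{enumerate}
\end{lemma}

\begin{proof}
Multiply $x$ and $\Phi$ by $m_{k+1}$, multiply $t$ by $m_{k+1}^2$, and divide $m$ by $m_{k+1}$. This preserves the differential equation in \eqref{eq:PDE}. In the new units, $m$ equals $\alpha=m_k/m_{k+1}$ just before $t_k$ and $1$ just after. The upper bound in \eqref{eq:Cv} becomes $C\le Lv$. We assume $\alpha\le1/4$ and write $t=t_k+s$.

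\textit{The limit $T\to\infty$.} If $k=K$, then $\Phi=f$ for $s\ge0$. If $k<K$, then \eqref{eq:tails} and \eqref{eq:CH} give
\[
0\le1+e^x-e^{\Phi(t,x)}\le e^{x/2-(t_{k+1}-t)/8}\qquad(t_k\le t\le t_{k+1}).
\]
Hence, for bounded $s$, $\Phi(t_k+s,\cdot)$ converges uniformly to a limit $\Phi^\alpha(s,\cdot)$. This limit equals $f$ for $s\ge0$ and solves the equation with $m=\alpha$ for $s<0$. By \eqref{eq:ratio}, the $x$-derivatives converge too.

Let $p(t,\cdot)$ be the density of $X_t$, and put $p_*=(2\pi t_k)^{-1/2}e^{-\alpha^2t_k/2}$. For $t_{k-1}<t\le t_k$, \eqref{eq:Gir} gives
\begin{equation}\label{eq:dens}
p(t,x)=p_*\sqrt{t_k/t}\;e^{-(x-\alpha s/2)^2/(2t)}\,e^{\alpha(\Phi(t,x)-x)}\;\E\Big[e^{-\sum_{j<k}\pi_j\Phi(t_j,Y_{t_j})}\,\Big|\,Y_t=x\Big],
\end{equation}
where the masses $\pi_j$ are rescaled along with $m$. The last factor is at most one. For bounded $s$ and $x$ it tends to one, because each $Y_{t_j}$ has conditional mean at most $-\alpha(t_k-t_j)/2+O(1)$ and conditional variance $O(T)$. (If $\alpha=0$, then $k=0$ and the sum is empty.) So $p/p_*\to p^\alpha=e^{\alpha(\Phi^\alpha-x)}$ for $s\le0$.

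For $s>0$, the transition density from $(t_k,y)$ is $\phi_s(x-y+s/2)\,e^{\Phi(t,x)-\Phi(t_k,y)}$. It converges to
\[
P_s(y,x)=\phi_s(x-y+s/2)\,\frac{1+e^x}{1+e^y},
\]
and $p/p_*$ converges to $p^\alpha(s,x)=\int p^\alpha(0,y)P_s(y,x)\,dy$.

For bounded $s$, these formulas give $p/p_*\le Le^{|x|/4}$. We also have $C\le Lv\le Le^{-|x|}$. For $s\ge0$ this is \eqref{eq:tails}, and for $s<0$ it follows from $u(t,x)=\E[u(t_k,X_{t_k})\,|\,X_t=x]$ and symmetry. By \eqref{eq:ratio} and dominated convergence, all the expectations in \eqref{eq:ders}, divided by $p_*$, converge locally uniformly in $s$. Let $R_\alpha(s)$ be the limit of $\E C^2/p_*$.

\textit{The limit for small $\alpha$.} By the same domination, the limiting moments are continuous in $(\alpha,s)\in[0,\frac14]\times[-1,0]$. At $\alpha=0$ we have $p^0=1$, so $R_0'=\int C_x^2\,dx>0$ on $[-1,0]$, with the left derivative at $0$.

At $s=0$ we have $C=v$, $C_x^2=v^2(1-4v)$, $C_{xx}=v(1-6v)$ and $dx=du/v$. Therefore
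\[
\int C^2=\frac16,\quad \int C^3=\int C_x^2=\frac1{30},\quad \int C^4=\frac1{140},\quad \int CC_x^2=\frac1{210},\quad \int C_{xx}^2=\frac1{42}.
\]
For $\alpha=0$ this gives $R_0'(0+)=-\frac1{30}$ and $m^*=\frac12$. It also shows that the limit of $\Theta$ is a positive multiple of
\[
\frac1{42}-\frac6{210}+\frac3{280}=\frac1{168}>0 .
\]
By continuity we can choose $\alpha_0$ so that, for $\alpha\le\alpha_0$, statement (c) holds and
\begin{equation}\label{eq:R}
R_\alpha'>0\ \text{ on }[-1,0],\qquad R_\alpha'(0+)<0,\qquad \sqrt{R_\alpha(-1)}+\sqrt\alpha<\sqrt{R_\alpha(0)} .
\end{equation}
The first two inequalities give the claims about $\psi''$ in (b).

\textit{Earlier times.} On the plateau before $t_k$, the process $C-\alpha v$ is a nonnegative martingale, by \eqref{eq:Ito} and \eqref{eq:Cv}. For $t\ge t_k/4$ in this plateau and $\alpha>0$, \eqref{eq:tails} and \eqref{eq:dens} give
\[
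\alpha^2\E v^2\le2p_*\alpha^2\int\ell'(\alpha x)^2(1+e^{-\alpha x})\,dx=\alpha p_* .
\]
If moreover $t\le t_k-1$, the triangle inequality and Jensen's inequality yield
\[
\|C(t,X_t)\|_2\le\|C(t_k-1,X_{t_k-1})\|_2+\sqrt{\alpha p_*},
\]
which also holds for $\alpha=0$. Together with \eqref{eq:R}, this proves (b) to the left of $t_k$.

\textit{Later times.} The limiting kernel satisfies $v(x)P_s(y,x)=v(y)P_s(x,y)$, and $p^\alpha(0,\cdot)=u^{-\alpha}$. Hence, for $s\ge0$,
\[
R_\alpha(s)=\int v(x)\int P_s(x,y)\,\omega(\ell(y))\,dy\,dx,\qquad \omega(u)=u^{1-\alpha}(1-u).
\]
The function $\omega$ is strictly concave, and $\ell(X_s)$ is a martingale under $P_s$. So $R_\alpha$ is strictly decreasing on $[0,\infty)$.

At finite $T$ we have $C\ge v$ for $t\ge t_k$. The drift of $\sqrt v$ is therefore $-C^2/(8v^{3/2})\le-\sqrt v/8$. Consequently, for all $s\ge0$,
\begin{equation}\label{eq:decay}
\E C^2\le L\,\E\sqrt{v(t,X_t)}\le Le^{-s/8}\,\E\sqrt{v(t_k,X_{t_k})}\le Lp_*e^{-s/8}.
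\end{equation}
These two facts prove (b) to the right of $t_k$.

It remains to prove (a). The weight of the class is of order $1/p_*$. If $k=0$, then $M_0=1/2$. If $k\ge1$, then \eqref{eq:tails} and \eqref{eq:Gir} give $M_0\le2\E e^{\alpha Y_{t_k}}=2e^{-\alpha^2t_k/2}$. In both cases $M_0\le L\sqrt T\,p_*$, so $\psi\le L\sqrt T$. Near later atoms we use \eqref{eq:decay}. Near earlier atoms we use $\psi'\le\psi$, the monotonicity of $\psi$, and the bound on $\E M_t^2$ obtained from \eqref{eq:Chernoff} with $t_*=t_k$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:3}}

By Theorem~\ref{th:1} we may assume that $\mathcal B\ne\emptyset$. Choose any locations $a_k$, and choose the weights so that $m_k=\alpha_0^{K+1-k}$ for $1\le k\le K+1$.

\textit{A marginal model.} We use three kinds of classes:
\begin{enumerate}
\item the class with $h=T$;
\item for each $1\le k\le K$, two classes tuned to the points that trisect $[t_{k-1},t_k]$;
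\item for each $k\in\mathcal B$, the class of Lemma~\ref{lem:cusp}, with its weight multiplied by $e_k$.
\end{enumerate}
With the first two kinds weighted as in \eqref{eq:model},
\[
\Gamma=T\sum_rd_rg_r+\sum_{k\in\mathcal B}e_k\psi_k .
\]
For $\zeta\in\mathbb R^{\mathcal B}$ we impose \eqref{eq:stat} together with
\[
\Gamma'(t_k)=1+\zeta_k\qquad(k\in\mathcal B).
\]
This is a square linear system for $(d,e)$. By Lemmas~\ref{lem:step} and \ref{lem:cusp}(a) and by \eqref{eq:gprime}, its matrix converges to a block diagonal matrix. The block for $e$ is the identity. The block for $d$ is invertible, because on each plateau the total rise and the integral determine the heights of the two steps. At $\zeta=0$ the solution satisfies $e_k\to1$ and $d_0\to a_0$, and both heights on $[t_{k-1},t_k]$ tend to $(a_k-a_{k-1})/2$. So all weights are positive for large $T$.

Still at $\zeta=0$, the function $T^{-2}(G(Ta)-G(t_0))$ converges uniformly on $[0,1]$. Outside the middle thirds of the intervals $[a_{k-1},a_k]$, its limit is $\frac12\min_k(a-a_k)^2$. On the middle third it is at least $(a_k-a_{k-1})^2/24$. Also $G'>0$ for $t\ge T$.

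Within distance $\epsilon T$ of an atom $t_k$ with $k\notin\mathcal B$, we have $\Gamma'=o(1)$. Within this distance of an atom with $k\in\mathcal B$, all classes other than that of $\psi_k$ contribute $o(1)$ to $\Gamma'$. By \eqref{eq:ratio}, they contribute $o(1)$ to every moment in \eqref{eq:ders}. By Lemma~\ref{lem:cusp}(b), it follows that $\Gamma'<1$ for $0<|t-t_k|\le\epsilon T$. Using also Lemma~\ref{lem:cusp}(c), we can therefore fix $T$ so large that
\[
\argmin G=\{t_0,\dots,t_K\},\qquad \Gamma'(t_k)<1\quad(k\notin\mathcal B),
\]
\[
\Gamma''(t_k-)>0>\Gamma''(t_k+)\quad\text{and}\quad\Theta(t_k)>0\qquad(k\in\mathcal B).
\]
In particular, $\mu$ is the Parisi measure at $\zeta=0$, and Lemma~\ref{lem:persist} applies.

\textit{Opening all the bands at once.} Now let $\zeta$ vary in a small closed ball around $0$, with the products $\beta H^{(r)}$ held fixed. The weights are affine in $\zeta$ and remain positive.

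Let $G^\zeta$ be computed from these weights and the fixed trial measure $\mu$. It has equal values and zero derivatives at the $t_k$. The strict inequalities above persist. Hence $(G^\zeta)''\ge-\zeta_k$ on a fixed neighborhood of $t_k$ for $k\in\mathcal B$, and $(G^\zeta)''>0$ near the other atoms. Outside these neighborhoods $G^\zeta>G^\zeta(t_0)$. Therefore
\begin{equation}\label{eq:Gz}
G^\zeta(t)-G^\zeta(t_0)\ge-\tfrac12\max_k(\zeta_k)_+\,\min_k(t-t_k)^2\qquad(t\ge0).
\end{equation}

Let $\mu_\zeta$ be the true Parisi measure and $\Gamma_\zeta$ its function \eqref{eq:Gamma}. Let $I_k(\zeta)$ be the components of its support, given by Lemma~\ref{lem:persist}. Define a continuous map $\Psi$ with values in $\mathbb R^{\mathcal B}$ by
\[
\Psi_k(\zeta)=|I_k(\zeta)|+\Gamma_\zeta'\big(\min I_k(\zeta)\big)-1 .
\]
We have $\Gamma'_\zeta\le1$ on the support, with equality on nondegenerate components. So $\Psi_k>0$ if and only if $I_k$ has positive length.

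The map $\Psi$ has two properties, where inequalities between vectors are coordinatewise.

First, if $\zeta\le0$, then \eqref{eq:Gz} and Lemma~\ref{lem:opt} give $\mu_\zeta=\mu$. Hence $\Psi(\zeta)=\zeta$.

Second, if $\Psi(\zeta)\le0$, then $\mu_\zeta$ has $K+1$ atoms, and its parameters $\theta'$ are close to the parameters $\theta$ of $\mu$. By \eqref{eq:conv} and \eqref{eq:Gz},
\[
0\ge\F(\mu_\zeta)-\F(\mu)\ge(c-|\zeta|)\,|\theta'-\theta|^2 .
\]
If the ball is small enough, this forces $\mu_\zeta=\mu$. Hence again $\Psi(\zeta)=\zeta$.

By the second property, $\Psi$ does not vanish on the boundary of the ball. Its Brouwer degree at a point $y$ is therefore constant for $y$ near $0$. A small $y$ with strictly negative coordinates has itself as its only preimage, and $\Psi$ is the identity near it. So the degree is $1$, and $\Psi$ takes every sufficiently small value.

Choose $\zeta$ for which all $\Psi_k(\zeta)>0$. Then $I_k(\zeta)$ has positive length exactly when $k\in\mathcal B$. The statements on the density and on persistence follow from Lemma~\ref{lem:persist}.\qed

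\end{document}
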